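# Finite-Time Convergence of the Gibbs Sampler with Dependent Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

When the coordinates of the target are independent, one sweep of the Gibbs sampler gives an exact draw. We ask whether dependent coordinates can ever give an exact draw after finitely many sweeps, or even convergence in $L^2$ that is faster than every geometric rate. With two coordinates they cannot.

With three or more coordinates they can. For each $k\ge3$ we construct a measurable density on the $k$-dimensional unit cube, with dependent coordinates, for which the cyclic Gibbs sampler is exactly stationary after a fixed number of sweeps from almost every starting point. The density satisfies the Hilbert–Schmidt condition of Schervish and Carlin. Its transition operator can be placed in any Schatten class $\mathcal S_p$ with $p>k/(k-1)$.

We also prove converses. If the transition operator is trace class, then faster-than-geometric convergence implies independence. This covers finite state spaces, multinormal targets, and smooth positive densities on closed boxes, and no larger Schatten class gives this implication for all $k$. For targets made of $k\ge3$ normal blocks, the family containing our examples, the exponent $k/(k-1)$ is exact.

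**Keywords:** Gauss–Seidel iteration, geometric convergence, Gibbs sampler, Markov chain, Monte Carlo, nilpotent operator, Schatten class.

## 1 Introduction

The Gibbs sampler generates points from a $k$-dimensional density $f$ by redrawing the coordinates in turn from their conditional distributions. Its output is ordinarily autocorrelated at all lags and biased by the starting point at all times. Both effects are governed by the speed at which the chain approaches $f$.

Chen and Schmeiser [1992] check the sufficient condition of Schervish and Carlin [1992] for geometric convergence in two cases. For independent coordinates, a single sweep is exact. For the bivariate normal distribution with correlation $\rho$, each coordinate follows an AR(1) process with parameter $\rho^2$, so any dependence makes the convergence no better than geometric. They go on to ask whether convergence is always at least geometric. Their two cases also raise the opposite question: *does dependence always make the convergence at most geometric?* In particular, is independence the only way for the sampler to become exact?

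For $k=2$ the answer is yes, since the rate is the squared maximal correlation (Liu, Wong and Kong [1994], Qin and Jones [2022]). The proof uses self-adjointness, which is lost when $k\ge3$. For multinormal targets the rate is the spectral radius of a Gauss–Seidel matrix (Amit and Grenander [1991], Roberts and Sahu [1997]). For general targets, Chlebicka, Łatuszyński and Miasojedow [2023], Gaitonde and Mossel [2024], and Mak and Hobert [2026] compare the spectral gaps of different scans. Those results concern whether the rate is below one, and by how much, whereas we ask whether it can be zero. Glynn and Iglehart [1988] study finite-time convergence for general Markov chains. Parker and Fox [2012] sample multinormal distributions in finitely many steps, using conjugate directions in place of the coordinate directions. We know of no earlier example of finite-time convergence for the cyclic Gibbs sampler with dependent coordinates.

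In Section 2 we review the sampler and its transition operator.

In Section 3 we bound the trace of that operator from below by a measure of dependence. Consequently a trace-class sampler with dependent coordinates converges no faster than geometrically (Theorem 3.1).

In Section 4 we consider densities whose coordinates encode jointly normal sequences. For these densities and $k\ge3$, we extend the conclusion from the trace class to the Schatten class $\mathcal S_{k/(k-1)}$ (Theorem 4.1).

In Section 5 we prove the main result (Theorem 5.1). For every $k\ge3$ and $p>k/(k-1)$, some density of this kind has dependent coordinates, has its transition operator in $\mathcal S_p$, and is sampled exactly in finitely many sweeps. The Schervish and Carlin condition is the case $p=2$. The examples are only measurable and the number of sweeps is not optimized, so we do not propose them as an algorithm.

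## 2 The Gibbs Sampler

Let $f$ be a density on $R^k$ with distribution $\pi$. Write $x_{-i}$ for $x$ without its $i$th coordinate, and $f_{-i}$ for the corresponding marginal density.

**Algorithm Gibbs Sampler**

**step 0.** Choose $X^{(0)}$, and set $n=0$.

**step 1.** For $i=1,\dots,k$ in order, draw $X_i^{(n+1)}$ from $f(\,\cdot\mid X^{(n+1)}_{<i},X^{(n)}_{>i})$.

**step 2.** Increase $n$ by one, and return to step 1.

One pass through step 1 is a *sweep*. Its transition density is

$$t(x,y)=\prod_{i=1}^k\frac{f(y_{\le i},x_{>i})}{f_{-i}(y_{<i},x_{>i})},\tag{2.1}$$

where undefined ratios are set to zero. On $L^2(\pi)$, let $E_i$ be conditional expectation given $X_{-i}$, and let $\Pi$ be expectation. The transition operator is $T=E_1E_2\cdots E_k$. Since $T^n-\Pi=(T-\Pi)^n$, the convergence rate

$$r(f)=\lim_{n\to\infty}\|T^n-\Pi\|^{1/n}$$

is the spectral radius of $T-\Pi$, and $\|T^n-\Pi\|\ge r(f)^n$ for all $n\ge1$.

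Convergence is *faster than geometric* if $r(f)=0$. The sampler is *exact after $m$ sweeps* if $T^m=\Pi$. Equivalently, $X^{(m)}$ has distribution $\pi$ for $\pi$-almost every starting point.

A compact operator belongs to the Schatten class $\mathcal S_p$ if its singular values satisfy $\sum_n s_n^p<\infty$. Thus $\mathcal S_1$ is the trace class and $\mathcal S_2$ is the Hilbert–Schmidt class. The Schervish and Carlin condition, which is Assumption B of Chen and Schmeiser [1992], is

$$\int\!\!\int\left[\frac{t(x,y)}{f(y)}\right]^2f(x)f(y)\,dx\,dy<\infty.\tag{2.2}$$

It says that $T\in\mathcal S_2$.

The two-coordinate case follows from the norm formula for alternating projections (Kayalar and Weinert [1988]).

**Proposition 2.1** *If $k=2$ and $\rho$ is the maximal correlation of $X_1$ and $X_2$, then $\|T^n-\Pi\|=\rho^{2n-1}$. Hence $r(f)=0$ only if $X_1$ and $X_2$ are independent.*

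## 3 Geometric Lower Bounds for Trace-Class Samplers

We measure dependence by the dual total correlation of Han [1978], written as a sum of conditional mutual informations:

$$\mathrm{DTC}(f)=\sum_{i=1}^{k}E\log\frac{f(X_i\mid X_{-i})}{f(X_i\mid X_{<i})}\in[0,\infty].$$

The $i$th term is nonnegative, and vanishes exactly when $X_i$ and $X_{>i}$ are independent given $X_{<i}$. By induction on $i$, $\mathrm{DTC}(f)=0$ exactly when all the coordinates are independent.

**Lemma 3.1** $\displaystyle\int t(x,x)\,dx\ge e^{\mathrm{DTC}(f)}$.

**Proof:** By (2.1), $t(x,x)=\prod_i f(x_i\mid x_{-i})$, while $f(x)=\prod_i f(x_i\mid x_{<i})$. Therefore

$$\int t(x,x)\,dx=E\prod_{i=1}^k\frac{f(X_i\mid X_{-i})}{f(X_i\mid X_{<i})}.$$

The reciprocal of each ratio has mean at most one, so the logarithm of each ratio has an integrable negative part. Jensen's inequality gives the result. ■

Since $t$ need not be continuous, we relate its diagonal to the trace by averaging over small cubes, as in Brislawn [1988].

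**Theorem 3.1** *If $T\in\mathcal S_1$, then the eigenvalues of $T-\Pi$, counted with algebraic multiplicity, satisfy*

$$\sum_j\lambda_j\ \ge\ e^{\mathrm{DTC}(f)}-1.$$

*In particular, $r(f)>0$ unless the coordinates are independent.*

**Proof:** Let $\Pi_n$ be the orthogonal projection onto the functions that are constant on dyadic cubes of side $2^{-n}$. Since $\Pi_n\to I$ strongly and $T\in\mathcal S_1$, we have $\operatorname{tr}(\Pi_nT)\to\operatorname{tr}T$.

Let $C$ be the cube of side $2^{-n}$ containing $u$, and let $\xi,\xi'$ be independent and uniform on $C$. Then

$$\operatorname{tr}(\Pi_nT)=\int\theta_n(u)\,du,\qquad \theta_n(u)=\frac{|C|}{\pi(C)}\,E[f(\xi)\,t(\xi,\xi')],$$

with $\theta_n(u)=0$ if $\pi(C)=0$.

Almost every $u$ with $f(u)>0$ is a Lebesgue point of $f$, and each $u_{-i}$ is a Lebesgue point of $f_{-i}$ with $0<f_{-i}(u_{-i})<\infty$. Each point $(\xi'_{\le i},\xi_{>i})$ is uniform on $C$. For such $u$, therefore, $f(\xi)t(\xi,\xi')\to f(u)t(u,u)$ in probability, and $|C|/\pi(C)\to1/f(u)$. Two applications of Fatou's lemma give $\operatorname{tr}T\ge\int t(u,u)\,du$.

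By Lidskii's theorem, the trace of a trace-class operator is the sum of its eigenvalues (Simon [2005, Chapter 3]). Thus $\sum_j\lambda_j=\operatorname{tr}T-1$, and Lemma 3.1 completes the proof. ■

**Corollary 3.1** *Suppose that the coordinates are dependent. Then $r(f)>0$ if $f$ is positive and $C^\infty$ on a closed bounded box and zero elsewhere. For a discrete distribution supported on $N$ points,*

$$r(f)\ge\frac{e^{\mathrm{DTC}(f)}-1}{N-1}.$$

**Proof:** A smooth kernel on a closed bounded box is trace class. In the discrete case $\operatorname{tr}T=\sum_x t(x,x)$, Lemma 3.1 holds with sums, and $T-\Pi$ has at most $N-1$ nonzero eigenvalues. ■

Nonsingular multinormal targets also give trace-class samplers, by Lemma 4.1 below.

## 4 Block-Normal Densities

### 4.1 The Model

The Gibbs sampler is unaffected by an invertible measurable recoding of each coordinate. A single real coordinate can therefore carry an infinite sequence of normal variables.

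Let $G=G_1\oplus\cdots\oplus G_k$ be a sum of nonzero real separable Hilbert spaces, each with a chosen orthonormal basis. A *coupling* is an operator $A=L+L^*\in\mathcal S_2$ on $G$ such that $L$ is strictly lower block-triangular and $Q=I-A$ is positive and invertible.

Consider centered normal variables, one for each basis vector, with covariance $Q^{-1}$. Since $Q^{-1}$ is invertible and $Q^{-1}-I\in\mathcal S_2$, the Feldman–Hájek theorem says that their law is equivalent to that of independent standard normals (Janson [1997, Chapter 6]). The standard normal law of each block is isomorphic, modulo null sets, to Lebesgue measure on $(0,1)$ (Kechris [1995, Theorem 17.41]). Applying one such isomorphism to each block gives a density $f_A$ that is positive almost everywhere on $(0,1)^k$.

We call $f_A$ a *block-normal density*. Its coordinates are independent exactly when $A=0$. Up to recoding, every nonsingular multinormal density is of this form.

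Define the Gauss–Seidel operator

$$B=(I-L)^{-1}L^*.$$

Let $\mathcal H$ be $G$ with the equivalent inner product $\langle g,Q^{-1}g'\rangle$. The following lemma is the infinite-dimensional form of the familiar description of normal Gibbs samplers.

**Lemma 4.1** *For $f_A$, we have $\|T^n-\Pi\|=\|(B^*)^n\|_{\mathcal H}$ for $n\ge1$. Moreover, for $p\ge1$, $T\in\mathcal S_p$ if and only if $A\in\mathcal S_p$.*

**Proof:** The space $\mathcal H$ is isometric to the closed linear span of the normal variables, and $L^2(\pi)$ is the direct sum of its symmetric tensor powers $\mathcal H^{\odot j}$, $j\ge0$. Conditioning on a closed subspace of $\mathcal H$ with orthogonal projection $P$ acts as $\bigoplus_jP^{\odot j}$ (Janson [1997, Chapter 4]).

Let $\Theta_i$ be the projection of $G$ onto $G_i$. Since $\Theta_iQ\Theta_i=\Theta_i$, the $\mathcal H$-orthogonal projection onto $\ker\Theta_i$ is $P_i=I-Q\Theta_i$. Its adjoint in $G$ is $I-\Theta_iQ$, which replaces $x_i$ by $(Ax)_i$. Making these replacements for $i=1,\dots,k$ takes $x$ to the solution of $x'=Lx'+L^*x$, which is $Bx$. Hence $P_1\cdots P_k=B^*$, and

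$$T-\Pi=\bigoplus_{j\ge1}(B^*)^{\odot j}.$$

The norm formula follows because $B^*$ is a contraction of $\mathcal H$.

Since $B^*$ is compact, it attains its norm. A vector whose norm is preserved by $P_1\cdots P_k$ is fixed by every $P_i$, and so is zero. Thus the singular values $s_n$ of $B^*$ on $\mathcal H$ satisfy $s_1<1$, and

$$\|T\|_p^p=\prod_n(1-s_n^p)^{-1}.$$

This is finite exactly when $B\in\mathcal S_p$. Since $L^*=(I-L)B$ and there are finitely many blocks, that is equivalent to $A\in\mathcal S_p$. ■

### 4.2 A Wider Class with Geometric Lower Bounds

**Theorem 4.1** *Let $k\ge3$, and let $f$ be block-normal with $T\in\mathcal S_{k/(k-1)}$. Then $r(f)>0$ unless the coordinates are independent.*

**Proof:** Put $p=k/(k-1)\in(1,2)$, and suppose that $r(f)=0$. By Lemma 4.1, $A\in\mathcal S_p$ and $B$ has spectral radius zero.

Let $\lambda_n(z)$ be the eigenvalues of $L+zL^*$ on the complexification of $G$. The regularized determinant

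$$d(z)={\det}_2(I-L-zL^*)=\prod_n\bigl(1-\lambda_n(z)\bigr)e^{\lambda_n(z)}$$

is entire, and vanishes only where $I-L-zL^*$ is not invertible (Simon [2005, Chapter 9]). Since $I-L-zL^*=(I-L)(I-zB)$, the function $d$ has no zeros.

Let $|z|=w^k$ with $w\ge1$, and put $R=w^{k-1}$, so that $R^p=|z|$. Conjugation by $\sum_iw^i\Theta_i$ multiplies block $(i,j)$ by $w^{i-j}$. It turns $L+zL^*$ into

$$M=\sum_{i\ne j}c_{ij}\Theta_iA\Theta_j,\qquad |c_{ij}|\le R.$$

Ky Fan's inequality gives $s_{k^2(n-1)+1}(M)\le k^2R\,s_n(A)$.

The function $\varphi(u)=u^2/(1+u)$ is increasing and convex, and $\log|(1-\lambda)e^\lambda|\le c\,\varphi(|\lambda|)$ for an absolute constant $c$. Weyl's inequality $\sum\varphi(|\lambda_n|)\le\sum\varphi(s_n)$ (Simon [2005, Chapter 1]) now gives

$$\log|d(z)|\le c\,k^2\sum_n\varphi\bigl(k^2R\,s_n(A)\bigr)=o(R^p)=o(|z|).$$

Here we used dominated convergence, with $\varphi(u)\le u^p$ and $\varphi(u)\le u$.

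By the Borel–Carathéodory inequality, the entire function $\log d$ is constant. Since $L$ is nilpotent, $d(0)=1$, and so $d(1)=1$. But $d(1)=\prod_n(1-a_n)e^{a_n}$, where the $a_n<1$ are the eigenvalues of $A$, and every nonzero $a_n$ contributes a factor in $(0,1)$. Therefore $A=0$. ■

## 5 Exact Convergence with Dependent Coordinates

By Lemma 4.1, we need a nonzero coupling for which $B$ is nilpotent. Equivalently, $I-L-zL^*$ must have an inverse that is polynomial in $z$. In finite dimensions a determinant prevents this. We use infinitely many variables, indexed by a binary tree, and pass the unwanted determinant down the tree, halving its logarithm at each branching.

Section 5.2 shows that certain polynomials of degree at most $k-1$ arise from couplings. Section 5.3 reduces polynomials of higher degree to that form. Appendix A constructs the required polynomial of high degree.

### 5.1 Notation and a Feedback Lemma

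Fix $k\ge3$, put $q=k-1$, and fix $p$ with $k/q<p\le2$. Choose $\alpha$ and $\beta$ with

$$\alpha p>1,\qquad \alpha k/q<\beta<1.\tag{5.1}$$

Then $\alpha<\beta<1<2\alpha$.

Let $\mathcal V$ be the infinite rooted binary tree, and let $|v|$ be the depth of the vertex $v$. For small $\varepsilon>0$, let $\Lambda$ be the diagonal matrix with entries $\Lambda_v=\varepsilon2^{-|v|}$.

Let $\mathcal R$ be the ring of real matrices indexed by $\mathcal V$ that are *banded*, meaning that the $(u,v)$ entry vanishes when the tree distance from $u$ to $v$ exceeds some constant. The entries need not be bounded. Let $\mathcal D\subset\mathcal R$ be the commutative ring of diagonal matrices.

For real $s$, write $Z=O(\Lambda^s)$ if $Z$ is banded and $|Z_{uv}|\le c\Lambda_v^s$, with $c$ and the bandwidth independent of $\varepsilon$. The tree has bounded degree, and the values of $\Lambda$ at neighbors differ by a factor of two. This gives the following facts.

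- $O(\Lambda^s)\,O(\Lambda^{s'})=O(\Lambda^{s+s'})$.
- If $s\ge0$, a matrix that is $O(\Lambda^s)$ acts on $\ell^2$ with norm $O(\varepsilon^s)$.
- If $sp>1$, a matrix that is $O(\Lambda^s)$ belongs to $\mathcal S_p$.

We use the same notation when the index set consists of finitely many copies of $\mathcal V$, with distances and depths computed in $\mathcal V$.

A polynomial in $z$ with coefficients in $\mathcal R$ is *unimodular* if it has a two-sided inverse of the same kind. The next lemma adapts single-input pole placement from linear control theory (Kailath [1980]) to feedback coefficients that do not commute.

**Lemma 5.1** *Let $F_0$ be a square matrix over $\mathcal D[z]$, let $e$ be a column over $\mathcal D$, and let $\Gamma$ be a row over $\mathcal R[z]$. Put*

$$\Delta=\det F_0,\qquad N=(\operatorname{adj}F_0)e,\qquad F=F_0+e\Gamma.$$

*If $F(0)$ is invertible and $H=\Delta+\Gamma N$ is unimodular, then $F$ is unimodular.*

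**Proof:** Take diagonal parts in the identity $H^{-1}\Delta+\sum_i(H^{-1}\Gamma_i)N_i=I$. Since $\Delta$ and the $N_i$ are diagonal, this shows that they generate the unit ideal of $\mathcal D[z]$. Up to sign, they are the maximal minors of the matrix $[F_0\ \ e]$. The corresponding combination of adjugates is a right inverse of that matrix, so $F_0U+eV=I$ for some $U$ and $V$ over $\mathcal D[z]$.

Now $FN=e\Delta+e\Gamma N=eH$. Therefore

$$F\bigl[U+NH^{-1}(V-\Gamma U)\bigr]=(I-eV+e\Gamma U)+e(V-\Gamma U)=I.$$

Since $F(0)$ is invertible, $F$ has a two-sided inverse as a formal power series. That inverse must equal this polynomial. ■

### 5.2 From a Polynomial to a Coupling

The symmetry of $A$ ties the influence of one block on another to the influence in the reverse direction. We use the first block to cancel one of these two influences exactly.

**Lemma 5.2** *Suppose that, for every small $\varepsilon$, the polynomial*

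$$H(z)=I-z\Phi+z(1-z)\sum_{l=0}^{q-2}Z_lz^l\tag{5.2}$$

*on a fixed number of copies of $\mathcal V$ is unimodular. Suppose also that $\Phi$ is diagonal with $\Lambda^{2\alpha}\le\Phi\le2\Lambda^{2\alpha}$, and that $Z_l=O(\Lambda^{\sigma_l})$ with $\sigma_l>\alpha(l+3)$. Then, for small $\varepsilon$, there is a nonzero coupling $A\in\mathcal S_p$ with $k$ blocks for which $B$ is nilpotent.*

**Proof:** Define polynomials by

$$\delta_0(u)=1,\qquad\delta_1(u)=1-u,\qquad\delta_j(u)=(1-u)\delta_{j-1}(u)-u\,\delta_{j-2}(u).$$

Then $\delta_j$ has degree $j$, $\delta_j(0)=1$, and $\delta_q'(0)=-(2q-1)$. For small $\varepsilon$, the inverse function theorem gives a positive diagonal matrix $K$ with $\delta_q(K^2)=I-\Phi$ and $K^{\pm1}=O(\Lambda^{\pm\alpha})$.

Any polynomial $P=\sum_jP_jz^j$ that vanishes at $0$ and $1$ can be written as

$$P(z)=-z(1-z)\sum_{i\ge0}z^i\sum_{j\ge i+2}P_j.\tag{5.3}$$

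Hence

$$\delta_q(zK^2)=I-z\Phi+z(1-z)\sum_{l=0}^{q-2}Y_lz^l,\qquad Y_l=O(\Lambda^{2\alpha(l+2)}).$$

Choose $W_1,\dots,W_{q-1}\in\mathcal R$ to satisfy

$$\sum_{j=1}^{q-1}W_jK^jz^{j-1}\delta_{q-1-j}(zK^2)=\sum_{l=0}^{q-2}(Z_l-Y_l)z^l.\tag{5.4}$$

This system is triangular. Comparing coefficients of $z^l$ gives, for certain constants $c_{jl}$,

$$W_{l+1}=(Z_l-Y_l)K^{-l-1}-\sum_{j=1}^{l}c_{jl}W_jK^{l+1-j}.$$

By induction, $W_j=O(\Lambda^{2\alpha+\gamma})$ for some $\gamma>0$.

Let $W$ be the $q\times q$ block matrix, with indices $0,\dots,q-1$, that has $K^2$ on the diagonal, $W_j$ in position $(0,j)$, $W_j^*$ in position $(j,0)$, and zero elsewhere. Since $\|K^{-1}W_jK^{-1}\|=O(\varepsilon^\gamma)$, we have $0\le W\le2\operatorname{diag}(K^2,\dots,K^2)$ for small $\varepsilon$. Thus $C=W^{1/2}$ belongs to $\mathcal S_p$ and has norm $O(\varepsilon^\alpha)$.

Take $G_1=(\ell^2)^q$ and $G_2=\cdots=G_k=\ell^2$. Identify $G_2\oplus\cdots\oplus G_k$ with $(\ell^2)^q$ by giving $G_{k-j}$ the index $j$. Let $L'$ have $K$ in each position $(j,j+1)$, with $-W_j$ added in each position $(0,j)$. It maps earlier blocks to later blocks, so

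$$L=\begin{pmatrix}0&0\\C&L'\end{pmatrix}$$

is strictly lower block-triangular in the order $G_1,\dots,G_k$. For small $\varepsilon$, $A=L+L^*$ is nonzero, belongs to $\mathcal S_p$, and has norm below $1/2$. It is therefore a coupling.

We have

$$I-L-zL^*=\begin{pmatrix}I&0\\-C&I\end{pmatrix}\begin{pmatrix}I&0\\0&F(z)\end{pmatrix}\begin{pmatrix}I&-zC\\0&I\end{pmatrix},\qquad F=I-L'-zL'^*-zW.\tag{5.5}$$

In position $(j,0)$ of $F$, the two terms containing $W_j^*$ cancel. Thus $F=F_0+e\Gamma$, where

$$e=(I,0,\dots,0)^t,\qquad \Gamma=(1-z)(0,W_1,\dots,W_{q-1}),$$

and $F_0$ is tridiagonal with diagonal $I-zK^2$, superdiagonal $-K$, and subdiagonal $-zK$. The recursion for $\delta_j$ gives

$$\Delta=\delta_q(zK^2),\qquad N_j=(zK)^j\delta_{q-1-j}(zK^2).$$

By (5.4), $\Delta+\Gamma N=H$. Also $F(0)=I-L'$ is invertible, since $L'$ is nilpotent. Lemma 5.1 shows that $F$ is unimodular.

The coefficients of $F$ and the matrix $F(0)^{-1}$ are bounded operators, and hence so are the coefficients of $F^{-1}$. By (5.5), the series

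$$(I-L-zL^*)^{-1}=\sum_{n\ge0}z^nB^n(I-L)^{-1}$$

terminates. Thus $B$ is nilpotent. ■

### 5.3 Lowering the Degree

Put $D=\Lambda^{2\alpha}$ and $b(z)=(I-zD)(I-2zD)$.

**Proposition 5.1** *There is an integer $S$ such that, for every small $\varepsilon$, there is a unimodular polynomial on $\mathcal V$ of the form*

$$H(z)=b(z)^S+z(1-z)\sum_{i=0}^{qS-1}R_iz^i,\qquad R_i=O(\Lambda^{4\alpha+\beta i}).\tag{5.6}$$

**Proof:** See Appendix A. ■

**Lemma 5.3** *There are polynomials on $2S$ copies of $\mathcal V$ that satisfy the hypotheses of Lemma 5.2.*

**Proof:** Put $a(z)=\Lambda^{\beta q}z^{q-1}(1-z)$. We first find matrices $\Gamma_{jl}$ with

$$\sum_iR_iz^i=\sum_{j=0}^{S-1}\sum_{l=0}^{q-1}\Gamma_{jl}\,z^la^jb^{S-1-j},\qquad\Gamma_{jl}=O(\Lambda^{4\alpha+\beta l}).\tag{5.7}$$

Since $a$ and $b$ are diagonal, we can solve one column at a time. In column $v$, substitute $y=\Lambda_v^\beta z$. Then

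$$a_v=\Lambda_v^\beta y^{q-1}-y^q,\qquad b_v=(1-\Lambda_v^{2\alpha-\beta}y)(1-2\Lambda_v^{2\alpha-\beta}y).$$

Because $q\ge2$, the $qS$ polynomials $y^la_v^jb_v^{S-1-j}$ have degree below $qS$. As $\varepsilon\to0$ they converge, uniformly in $v$, to the monomials $(-1)^jy^{l+qj}$. For small $\varepsilon$ they therefore form a basis, and the change of basis has a uniformly bounded inverse. In the variable $y$, the left side of (5.7) has coefficients $R_i\Lambda^{-\beta i}=O(\Lambda^{4\alpha})$. Hence $\Gamma_{jl}\Lambda^{-\beta l}=O(\Lambda^{4\alpha})$, which proves (5.7).

Write a vector with $2S$ components as $x=(x_j',x_j'')_{0\le j<S}$. Define rows $\omega_j$ and $\nu_j$ by

$$\omega_jx=2x_j''-x_j',\qquad\nu_jx=x_j''-x_j',$$

and put $\omega_{-1}=0$. Define $F_0$ by

$$(F_0x)_j'=(I-zD)x_j'-a\,\omega_{j-1}x,\qquad(F_0x)_j''=(I-2zD)x_j''-a\,\omega_{j-1}x.$$

Let $e$ have $e_0'=e_0''=I$ and all other components zero. The matrix $F_0$ is triangular, so $\Delta=b^S$. Solving $F_0x=e$ recursively and multiplying by $\Delta$ gives

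$$\omega_jN=a^jb^{S-1-j},\qquad\nu_jN=zD\,a^jb^{S-1-j}.$$

Now set

$$\Gamma=z(1-z)\sum_{j=0}^{S-1}\left[\sum_{l=0}^{q-2}\Gamma_{jl}z^l\omega_j+\Gamma_{j,q-1}D^{-1}z^{q-2}\nu_j\right].$$

By (5.7), $\Delta+\Gamma N$ is the polynomial (5.6). Since $F=F_0+e\Gamma$ has $F(0)=I$, Lemma 5.1 shows that $F$ is unimodular.

The polynomial $F$ has the form (5.2), with $\Phi=\operatorname{diag}(D,2D,\dots,D,2D)$. Its coefficients $Z_l$ receive three kinds of terms, and each meets the required bound by (5.1).

- The terms $\Gamma_{jl}$ enter $Z_l$ with exponent $4\alpha+\beta l>\alpha(l+3)$.
- The terms $\Gamma_{j,q-1}D^{-1}$ enter $Z_{q-2}$ with exponent $2\alpha+\beta(q-1)>\alpha(q+1)$.
- The terms from $a$ enter $Z_{q-2}$ with exponent $\beta q>\alpha(q+1)$. ■

The last inequality is the source of the exponent $k/(k-1)$.

### 5.4 The Main Result

**Theorem 5.1** *Let $k\ge3$ and $p>k/(k-1)$. There is an integer $m=m(k,p)$ with the following property. For every $\eta\in(0,1)$ there is a block-normal density $f$ on $(0,1)^k$ such that*

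*(a) the Gibbs sampler is exact after $m$ sweeps;*

*(b) $T\in\mathcal S_p$, and the Schervish and Carlin condition (2.2) holds;*

*(c) the total variation distance from $f$ to the product of its marginals exceeds $1-\eta$.*

**Proof:** Since $k/(k-1)<2$ and the Schatten classes increase with $p$, we may assume that $p\le2$. Lemmas 5.2 and 5.3 give a nonzero coupling $A\in\mathcal S_p$ with $B^m=0$ for some $m$. By Lemma 4.1, $f_A$ satisfies (a) and (b).

The direct sum of $n$ copies of $A$, grouped into the same $k$ blocks, also satisfies (a) and (b), with the same $m$. Up to recoding, its distribution is $\pi^{\otimes n}$ and the product of its marginals is $\pi_0^{\otimes n}$, where $\pi$ is the distribution of $f_A$ and $\pi_0$ is the product of the marginals of $\pi$. Since $A\ne0$, we have $\pi\ne\pi_0$. By the law of large numbers, the distance between $\pi^{\otimes n}$ and $\pi_0^{\otimes n}$ tends to one. ■

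**Corollary 5.1** *For these densities and almost every starting point, $X^{(m)},X^{(2m)},\dots$ are i.i.d. with density $f$. When $k=3$, the sampler is exact after $m+1$ sweeps for each of the six orders of the coordinates.*

**Proof:** The first statement follows from the Markov property. For the second, $(E_2E_3E_1)^{m+1}=E_2E_3T^mE_1=\Pi$, and similarly for $E_3E_1E_2$. The other three orders give the adjoints of these three operators. ■

**Comment 5.1:** Theorems 4.1 and 5.1 settle the block-normal case. For $k\ge3$, a dependent example with $T\in\mathcal S_p$ that converges in finite time, or merely faster than geometrically, exists if and only if $p>k/(k-1)$. Letting $k$ grow shows that $\mathcal S_1$ in Theorem 3.1 cannot be replaced by any $\mathcal S_p$ with $p>1$. For general densities and fixed $k$, we have not decided the range $1<p\le k/(k-1)$.

**Comment 5.2:** Ordinary multinormal targets show the effect approximately. Compress the coupling of Lemma 5.2 to increasing finite-dimensional subspaces of the blocks. The compressions converge to $A$ in norm, so their Gauss–Seidel operators converge to $B\ne0$. By Lemma 4.1, we obtain multinormal samplers with three vector-valued blocks for which $\|T-\Pi\|$ stays bounded away from zero while $\|T^m-\Pi\|\to0$. For two blocks, $r(f)=\|T-\Pi\|^2$. For three blocks, a lower bound on $\|T-\Pi\|$ need not give any positive lower bound on $r(f)$.

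## Appendix A: Proof of Proposition 5.1

We write a diagonal matrix as a product of matrices built from $2\times2$ blocks of determinant one, and then replace each block by a polynomial of determinant one. Removing a trace by spreading it over ever more dimensions is an idea from the theory of commutators of compact operators (Pearcy and Topping [1971]).

Choose an integer $J$ with $(1-\beta)J\ge4$, and put $S=5J$. Constants $c$ may depend on $\alpha$, $\beta$ and $J$, but not on $\varepsilon$ or the vertex. Let $o$ be the root.

**The diagonal matrix.** For each vertex $v$, define

$$\psi_v(z)=S\sum_u\bigl[\log(1-zD_u)+\log(1-2zD_u)\bigr],$$

where the sum runs over $v$ and its descendants. Since $2\alpha>1$,

$$\sum_uD_u=D_v\sum_{n\ge0}2^{(1-2\alpha)n}\le cD_v.$$

Thus $\psi_v$ is analytic on $|z|\le1/(4D_v)$, has real Taylor coefficients, and satisfies $|\psi_v(z)|\le c|z|D_v$ there. Put

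$$\chi_v(z)=2^{-|v|}\psi_o(1)\,z-\psi_v(z).$$

If $v'$ and $v''$ are the children of $v$, then

$$\exp(\chi_{v'}+\chi_{v''}-\chi_v)=b_v^S.\tag{A.1}$$

Also $\chi_o(0)=\chi_o(1)=0$. For small $\varepsilon$ we have $1/\Lambda_v\le1/(4D_v)$, and

$$|\chi_v(z)|\le c\,\varepsilon^{2\alpha-1}\le1\qquad\text{for }|z|\le1/\Lambda_v.\tag{A.2}$$

To each $v\ne o$ attach the matrix $\operatorname{diag}(e^{\chi_v},e^{-\chi_v})$, acting on the parent of $v$ and on $v$, in that order. Split the edges of the tree into three matchings, which is possible because no vertex has degree above three. Each matching gives a block-diagonal matrix, equal to the identity at unmatched vertices.

Let $\widetilde H(z)$ be the product of these three matrices. By (A.1), it is diagonal, with entry $b_v^S$ at each $v\ne o$ and entry $b_o^Se^{\chi_o}$ at the root. Hence $\widetilde H=b^S$ at $z=0$ and at $z=1$. The only nonzero entry of $\widetilde H-b^S$ is bounded by $c$ on $|z|\le1/(4D_o)$. By Cauchy's estimate,

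$$\text{the coefficient of }z^j\text{ in }\widetilde H-b^S\text{ is }O(\Lambda^{2\alpha j}).\tag{A.3}$$

**Polynomial blocks.** With $g_v=e^{\chi_v}-1$ and $h_v=1-e^{-\chi_v}$, direct multiplication gives

$$\begin{pmatrix}e^{\chi_v}&0\\0&e^{-\chi_v}\end{pmatrix}=\begin{pmatrix}1&0\\-h_v&1\end{pmatrix}\begin{pmatrix}1+g_v&-g_v\\g_v&1-g_v\end{pmatrix}\begin{pmatrix}1&h_v\\0&1\end{pmatrix}.\tag{A.4}$$

Each factor on the right has determinant one, whatever the values of $g_v$ and $h_v$.

By (A.2), the coefficients of $z^j$ in $g_v$ and $h_v$ are at most $c\Lambda_v^j$ in absolute value. Replace each of these functions by the polynomial of degree at most $J$ that has the same coefficients below degree $J$ and the same value at $z=1$. The new coefficient of $z^J$ is the sum of the old coefficients from degree $J$ onward, so it is at most $c\Lambda_v^J$ in absolute value.

After this replacement, the right side of (A.4) is a polynomial of degree at most $3J$ with determinant one. Its inverse is its adjugate, which also has degree at most $3J$. Form the three block-diagonal matrices from these polynomial blocks, and let $H$ be their product. Then:

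- $H$ is unimodular and has degree at most $9J$;
- the coefficient of $z^j$ in $H$ is $O(\Lambda^j)$;
- $H$ and $\widetilde H$ have the same coefficients below degree $J$, and $H(1)=\widetilde H(1)$.

**The coefficient bounds.** The polynomial $P=H-b^S$ has degree at most $10J$ and vanishes at $0$ and $1$. For $j<J$, (A.3) gives $P_j=O(\Lambda^{2\alpha j})$. For $j\ge J$ we have $P_j=O(\Lambda^j)$, because the coefficient of $z^j$ in $b^S$ is $O(\Lambda^{2\alpha j})$ and $2\alpha>1$.

By (5.3), $P=z(1-z)\sum_iR_iz^i$, where $i\le10J-2<qS$ and

$$R_i=O(\Lambda^{2\alpha(i+2)})+O(\Lambda^{n_i}),\qquad n_i=\max(i+2,J).$$

Finally, $2\alpha(i+2)\ge4\alpha+\beta i$, and

$$n_i-\beta i\ge(1-\beta)n_i\ge(1-\beta)J\ge4>4\alpha.$$

Thus $R_i=O(\Lambda^{4\alpha+\beta i})$, which proves Proposition 5.1. ■
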